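# Spurious solutions of expectation consistent signal recovery for linear observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of the expectation consistent (EC) recovery equation are counted for compressed sensing with a Bernoulli–Gaussian prior. The correct prior and noise variance $\sigma^2$ are used. The observation matrix is rotationally invariant, has compression rate $\alpha<1$, and has singular values bounded above and away from zero. We let the dimension $N\to\infty$ and then $\sigma\to0$. We show that the variance $\chi$ reported by a solution has a sharp threshold $\chi_c$, an explicit multiple of $\sigma^2\ln(1/\sigma)$. For a fixed ratio $\chi/\chi_c<1$, every solution of variance at most $\chi$ has vanishing error. For a fixed ratio above one, the solutions of variance at most $\chi$ whose error exceeds a given constant have $\exp\{N[H(\alpha)(1-\chi_c/\chi)+o(1)]\}$ distinct estimated supports, where $H$ is the binary entropy. This rate is attained by local minima of the EC free energy in the means and the variance. When the damping factor is small, they trap the damped EC iteration if it starts nearby.

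## I. Introduction

Consider a sparse vector $x^0\in\mathbb R^N$ that is to be inferred from $M<N$ observations

$$y=Ax^0+n,\tag{1}$$

where the matrix $A$ is known and $n$ is Gaussian noise of variance $\sigma^2$. The posterior mean has the least mean square error. It is also the unique stationary point of a convex function, the Gibbs free energy, but this function is hard to evaluate.

Kabashima and Vehkaperä [1] replaced it by its expectation consistent (EC) approximation [2]. The stationarity condition then becomes an explicit equation for an estimate $m\in\mathbb R^N$ and a scalar variance $\chi$. They argued that the approximation agrees with the replica theory for rotationally invariant matrices, and solved the equation by damped iteration for a Bernoulli–Gaussian prior. They left the design of a better solver as an open task.

The strongest improvement one could hope for is that the approximation inherits the uniqueness of the exact problem. Any convergent solver would then do, from any starting point. Failing this, one would like to recognize a correct solution from the variance it reports.

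This paper determines how far these hopes can be met at low noise. We treat the Bernoulli–Gaussian prior with the correct parameters, and the well-conditioned rotationally invariant ensembles specified in Section III. Let $M/N\to\alpha\in(0,1)$, let $\nu$ be the limiting spectrum of $AA^{\rm T}$, and set

$$\chi_c=\frac{K\sigma^2\ln(1/\sigma)}{H(\alpha)},\qquad K=\alpha(1-\alpha)\int\frac{\nu(d\lambda)}{\lambda},\tag{2}$$

where $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. The following hold for $N\to\infty$ followed by $\sigma\to0$, with $\chi/\chi_c$ fixed.

- If $\chi<\chi_c$, all solutions of variance at most $\chi$ have vanishing error (Theorem 1). Such a solution exists when $\alpha$ exceeds the density of the signal (Theorem 5).
- If $\chi>\chi_c$, there are exponentially many wrong solutions of variance at most $\chi$. Counted by their estimated supports, their growth rate is exactly $H(\alpha)(1-\chi_c/\chi)$ (Theorems 1 and 3).
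- This rate is attained by local minima of the EC free energy in $(m,\chi)$. Each has a neighborhood that the iteration of [1] never leaves if its damping factor is at most $\ln^{-3}(1/\sigma)$ (Theorem 4).

For large $\chi/\chi_c$, the rate approaches that of $\binom NM$, the size of an exhaustive search over supports of size $M$. The wrong solutions are present however small the fixed density of the signal is.

## II. Related work

For i.i.d. Gaussian matrices, the EC equation is the fixed point condition of approximate message passing (AMP) [3]. Its free energy, also called the TAP free energy, was minimized numerically in [4]. Iterations for rotationally invariant matrices and their state evolution were developed in [5]–[7]. The replica formula and the mean field equations were proved at high temperature in [8]. These results describe one trajectory or the posterior mean, and leave open what other solutions exist. The convergence theorems of [9], [10] allow arbitrary matrices but assume strictly convex penalties.

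The closest work is that of Celentano, Fan, Lin and Mei [11]. For Gaussian matrices, they showed that the TAP free energy has a local minimizer describing the posterior marginals, and they proved local convexity and local convergence results. For a spherical prior, the global optimizers are close to the posterior mean [12]. In $\mathbb Z_2$ synchronization with a strong signal, so are all critical points of low free energy [13].

Exponentially many TAP solutions are familiar from spin glasses [14], and the replica method predicts glassy states in Bayes optimal low-rank estimation [15]. Gamarnik and Zadik [16] proved an overlap gap for least squares with sublinearly sparse binary signals. We know of no earlier rigorous count of EC or AMP solutions in a Bayes optimal linear model, and of no earlier identification of the threshold (2).

Our proofs connect the EC equation with sparse approximation, which was studied by union bounds in [17] and by the replica method in [18]. We borrow two devices from random combinatorics. One is to center a second moment calculation by the choice of weights [19]. The other is to amplify its conclusion by concentration of measure [20].

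## III. Problem setup

### A. Model specification

The entries of $x^0$ are i.i.d. with law $P=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho<1$. Other variances of the Gaussian part reduce to this case by scaling. The noise is $n\sim\mathcal N(0,\sigma^2I)$, and $x^0,n,A$ are independent.

We assume that $A$ has rank $M$ and that $AO$ has the same law as $A$ for every orthogonal $O$. With high probability (w.h.p.), the eigenvalues of $AA^{\rm T}$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges to $\nu$ in probability. The row-orthogonal and i.i.d. Gaussian ensembles of [1] satisfy these conditions.

We write

$$L=\ln(1/\sigma),\qquad H=H(\alpha),\qquad \chi_s=K\sigma^2L/s\quad(s>0),$$

so that $\chi_c=\chi_H$.

**Every theorem below is asserted for each fixed $\sigma\in(0,\sigma_0)$, with probability tending to one as $N\to\infty$.** Here $\sigma_0>0$ depends on the model and on the parameters of the theorem. Positive constants $c,C$ may depend on the same quantities, but not on $N$ or $\sigma$. The symbol $o(1)$ refers to $N\to\infty$ followed by $\sigma\to0$. For an index set $S$, $\mathbb R^S$ is the coordinate subspace and $z_S$ is the projection of $z$ onto it.

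### B. EC equation and free energy

The recovery equation (17)–(19) of [1] is

$$h=\sigma^{-2}A^{\rm T}(y-Am)+Em,\qquad E=E(\chi),\tag{3}$$

$$m_i=\frac{\pi_ih_i}{1+E},\qquad \chi=\frac1N\sum_{i=1}^Nv_i,\tag{4}$$

where

$$b=\frac12\ln(1+E)+\ln\frac{1-\rho}{\rho},\qquad t_i=\frac{h_i^2}{2(1+E)},$$

$$\pi_i=\frac1{1+e^{b-t_i}},\qquad v_i=\frac{\pi_i+2t_i\pi_i(1-\pi_i)}{1+E}.$$

The number $\pi_i$ is the estimated probability that $x_i^0\ne0$. We call $\{i:\pi_i\ge1/2\}$ the *active set* of a solution and $N^{-1}\|m-x^0\|^2$ its *error*. For $\Delta>0$, let $\mathcal Z(s,\Delta)$ be the number of distinct active sets of solutions with $\chi\le\chi_s$ and error at least $\Delta$.

In terms of the function $G$ of [1], we have $E(\chi)=2W'(\chi)$ with $W(\chi)=-G(-\chi/\sigma^2)$. Explicitly, with a parameter $\Lambda>0$,

$$\chi=\frac{1-\alpha}{\Lambda}+\alpha\int\frac{\nu(d\lambda)}{\Lambda+\lambda/\sigma^2},\qquad E=\frac1\chi-\Lambda .$$

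By the Cauchy–Schwarz inequality, $E(\chi)$ is strictly decreasing. Thus $W$ is concave, $E\le E(0)\le\lambda_+/\sigma^2$, and there is an inverse function $\chi(E)$. Moreover,

$$E\chi=\alpha-\tau,\qquad\Lambda\chi=1-\alpha+\tau,\qquad \tau=\alpha\int\frac{\sigma^2\Lambda\,\nu(d\lambda)}{\lambda+\sigma^2\Lambda}.\tag{5}$$

The quantity $\tau$ is a decreasing function of $\chi/\sigma^2$, and $\tau\le\sigma^2/(\lambda_-\chi)$. As $\chi/\sigma^2\to\infty$, (5) gives $\tau\sim K\sigma^2/\chi$ and $d\tau/d\ln E\sim\tau$. Hence $\theta=(1+E)\chi$ increases with $\chi$, and at $\chi=(1+o(1))\chi_s$,

$$\theta=\alpha-\frac{s+o(1)}L,\qquad\frac{d\theta}{d\ln E}=-\frac{s+o(1)}L,\qquad E=\frac{\alpha+o(1)}{\chi_s}.\tag{6}$$

In particular, $c/(\sigma^2L)\le E\le C/\sigma^2$ and $b=L+O(\ln L)$ whenever $\chi\le\chi_s$.

To write the free energy, define $R(m)=\|y-Am\|^2/(2\sigma^2)$ and

$$p(m_i,E)=\max_{h_i}\left\{h_im_i-\ln(1+e^{t_i-b})\right\}-\frac{Em_i^2}2,$$

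$$\varphi_E(m,\chi)=\sum_ip(m_i,E)-\frac{NE\chi}2,$$

$$\Phi(m,\chi)=R(m)+NW(\chi)+\sup_{E>-1}\varphi_E(m,\chi).$$

Up to a constant, $\Phi$ is the EC free energy (11) of [1] after extremization over $h$ and $E$. The remaining variable $Q=\chi+\|m\|^2/N$ is kept as a coordinate, as it is in the iteration.

The logarithm in $p$ equals $\ln\int P(dx)e^{-Ex^2/2+h_ix}$ up to a constant, so it is convex in $(h_i,E)$. It follows that $p$ is concave in $E$, with $\partial_{m_i}p=h_i-Em_i$ and $\partial_Ep=v_i/2$ at the maximizing $h_i$. We also use

$$F(m,E)=R(m)+\sum_ip(m_i,E)+NV(E),\qquad V(E)=W(\chi(E))-\frac{E\chi(E)}2 .$$

Since $V'=-\chi(E)/2$, the stationary points of $F$ are exactly the solutions of (3)–(4). Furthermore,

$$\Phi(m,\chi)\ge F(m,E(\chi)),\quad\text{with equality at every solution.}\tag{7}$$

At low noise, $p$ essentially counts nonzero entries. Put $\omega=\sigma L^2$. For $\chi(E)\le\chi_s$,

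$$b\,\mathbf 1\{|m_i|\ge\omega\}-e^{-b}\ \le\ p(m_i,E)-\frac{m_i^2}2\ \le\ b\,\mathbf 1\{m_i\neq0\}.\tag{8}$$

The upper bound follows from $\ln(1+e^{t-b})\ge\max(0,t-b)$. For the lower bound, the choice $h_i=(1+E)m_i$ gives $p-m_i^2/2\ge-\ln(e^{-t}+e^{-b})$ with $t=(1+E)m_i^2/2$. Here $t\ge0$ always, and $t\ge2b$ if $|m_i|\ge\omega$.

### C. Reduction to a Gaussian matrix

The kernel $\mathcal K$ of $A$ is uniformly distributed. Conditionally on $\mathcal K$, and independently of all else, draw an $M\times N$ matrix $B$ from the law of an i.i.d. $\mathcal N(0,1/M)$ matrix given that its kernel is $\mathcal K$. Then $B$ has i.i.d. $\mathcal N(0,1/M)$ entries. Its extreme singular values tend to $\alpha^{-1/2}\pm1$ [21], so w.h.p.

$$c\|Bz\|\le\|Az\|\le C\|Bz\|\quad\text{for all }z.\tag{9}$$

We use the following bound [22, Prop. A.3]. If $1\le d\le M$ and $U$ is a fixed subspace of dimension at most $M-d+1$, then

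$$\Pr\Big\{\min_{z\in U,\ \|z\|=1}\|Bz\|\le t\Big\}\le\Big(\frac{eMt}{d}\Big)^{d}.\tag{10}$$

For $d=M$, this is the usual chi-square bound.

The noise can be absorbed into the signal. Put $n'=A^{\rm T}(AA^{\rm T})^{-1}n$ and $\nu_{-1}=\int\nu(d\lambda)/\lambda$. Given $\mathcal K$, the direction of $n'$ is uniform in $\mathcal K^\perp$ by rotational invariance. Also, $\|n'\|^2/M\to\sigma^2\nu_{-1}$ in probability.

Rescale $n'$ so that its length is an independent chi variable with $M$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal K$. The result $g$ is standard Gaussian in $\mathbb R^N$ and independent of $(x^0,B)$. Thus $x=x^0+\sigma\sqrt{\nu_{-1}}\,g$ is independent of $B$, and $\|y-Ax\|/\sqrt N\to0$ in probability. By the law of large numbers, w.h.p.

$$\frac{\rho N}2\le\|x\|^2\le2N,\qquad\sum_ix_i^4\le4N.\tag{11}$$

## IV. Counting the solutions

### A. Upper bound

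A solution with a small variance is nearly sparse and nearly fits the data. This limits the number of wrong solutions.

**Theorem 1.** *Let $s,\Delta,\varepsilon>0$. Then $\mathcal Z(s,\Delta)\le e^{N(H-s+\varepsilon)}$. If $s>H$, every solution with $\chi\le\chi_s$ has error at most $\sigma^{2-2H/s-\varepsilon}$.*

*Proof.* Take a solution with $\chi\le\chi_s$ and active set $S$. For $i\in S$, we have $t_i\ge b\ge1$ and hence $(1+E)v_i\ge1$. For $i\notin S$, the inequality $\pi_i<1-\pi_i$ gives $m_i^2\le v_i$. Therefore

$$|S|\le N\theta(\chi),\qquad\|m-m_S\|^2\le N\chi.\tag{12}$$

Set $f_i=(1-\pi_i)h_i$. Since $1-\pi_i\le\min(1,e^{b-t_i})$, we have $f_i^2\le2b(1+E)\le CL/\sigma^2$. Equations (3)–(4) give $\sigma^{-2}A^{\rm T}(y-Am)=m+f$. Multiplying by $A$ yields

$$(\sigma^{-2}AA^{\rm T}+I)(y-Am)=y+Af .$$

Thus $\|y-Am\|\le C\sigma\sqrt{LN}$. Together with (12) and $\|n\|\le\sigma\sqrt N$, this gives $\|A(m_S-x^0)\|\le C\sigma\sqrt{LN}$.

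Let $\mu(S)$ be the minimum of $\|Bz\|$ over unit vectors in $\mathbb R^S+\mathbb Rx^0$. By (9),

$$\|m-x^0\|\le C\sigma\sqrt{LN}\,\big(1+\mu(S)^{-1}\big).\tag{13}$$

By (6) and (12), $d=M-|S|$ is at least $d_0=(s+o(1))N/L$. There are at most $\binom NM(\frac{M}{N-M})^d$ sets of size $M-d$. Let $t=\sigma^{a+o(1)}$ with $a>0$ fixed. By (10), the expected number of sets with $d\ge d_0$ and $\mu(S)\le t$ is at most

$$\binom NM\sum_{d_0\le d\le M}(CLt)^d\le e^{N(H-as+o(1))}.$$

An error of at least $\Delta$ forces $\mu(S)\le C\sigma\sqrt L$. Taking $a=1$ and applying Markov's inequality proves the first claim. For $a=H/s+\varepsilon/3$, w.h.p. there is no such set, and (13) proves the second. ∎

### B. Sparse vectors that fit the data

The next theorem supplies the points around which wrong solutions will be found.

**Theorem 2.** *Let $0<s<H$ and $\Delta,\varepsilon>0$. Let $k$ be a deterministic integer with $M-k=(s+o(1))N/L$, and put $\ell=\lfloor(M-k)/2\rfloor$. There are at least $e^{N(H-s-\varepsilon)}$ sets $S$ of size $k$ for which some $m^*\in\mathbb R^S$ satisfies the following.*

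1. *$\|y-Am^*\|\le C\sigma L^{-3}\sqrt N$.*
2. *$2\Delta N\le\|m^*-x^0\|^2\le CN$.*
3. *At most $N/L^7$ indices $i\in S$ have $|m_i^*|<L^{-8}$.*
4. *$\|Az\|\ge cL^{-4}\|z\|$ for every $z$ with at most $\ell$ nonzero entries outside $S$.*

*Proof.* Condition on an $x$ satisfying (11). All estimates below are uniform in such $x$. Put $\kappa=k/N\ge\alpha/2$ and $r=\sigma/L^3$. We choose three constants, independent of $\sigma$, in this order:

- $\zeta\in(0,1/2)$ with $2H(\zeta)<(H-s)/4$;
- $\eta>0$, sufficiently small in terms of $\zeta$;
- $D\ge\max(1,4\Delta)$, sufficiently large. In particular, $a_0^2:=8/(\alpha^2D)$ is at most $\frac14\min(\eta^3,\varepsilon,H-s)$.

*Step 1: the random candidates.* Choose $S$ uniformly among sets of size $k$. Let $U_S$ be a $(k-1)$-dimensional subspace of $\mathbb R^S$ orthogonal to $x_S$. Choose $w$ uniformly on the sphere of radius $\sqrt{DN}$ in $U_S$, and put

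$$\bar u=\kappa^{-1}x_S-x,\qquad u=\bar u+w,\qquad \hat u=u/\|u\|,\qquad m^*=x+u.$$

Then $m^*\in\mathbb R^S$, $\bar u\perp U_S$ and $\|\bar u\|^2\le a_0^2DN$. The factor $\kappa^{-1}$ makes $\bar u$ have mean zero, which is essential in Step 3.

Give each candidate the weight

$$\psi(u)=(1+r^{-2})^{M/2}\exp\Big(-\frac{M\|B\hat u\|^2}{2r^2}\Big),\qquad\mathbb E_B\psi(u)=1.$$

Call $(S,u)$ *good* if property 3 holds, $\|B\hat u\|\le2r$, and $\|Bz\|\ge2L^{-4}\|z\|$ for all $z$ as in property 4. Define

$$Y=\mathbb E_{S,w}\big[\psi(u)\mathbf 1\{\text{good}\}\big].$$

*Step 2: the first moment.* The mean $\mathbb E_BY$ is the probability of being good under the joint law weighted by $\psi$. This weighting leaves the law of $(S,u)$ unchanged. Given $u$, it only reduces the variance of the entries of $B\hat u$ to $r^2/(M(1+r^2))$. Hence $\|B\hat u\|\le2r$ w.h.p.

For all but at most one $i\in S$, the $i$th coordinate vector has a projection onto $U_S$ of squared length at least $1/2$. For these $i$, the density of $w_i$ is at most $2$. By Markov's inequality, property 3 fails with probability at most $5/L$.

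By (11) and Chebyshev's inequality, $\|x_{S^c}\|^2\ge cN$ w.h.p. Every set $J$ of size $\ell$ has $\|x_J\|^2\le2\sqrt{\ell N}=o(1)N$. Since $u=-x$ outside $S$, the part of $\hat u$ outside $S\cup J$ has norm at least $c$. If $\Pi$ is the projection onto $u^\perp$, it follows that $\|\Pi z\|\ge c\|z\|$ on $\mathbb R^{S\cup J}$.

Apply (10) to $\Pi\,\mathbb R^{S\cup J}$ with $d=\ell$ and $t=L^{-3}$. The failure probability, summed over $J$, is at most

$$\Big(\frac{eN}{\ell}\Big)^\ell\Big(\frac{eM}{\ell L^3}\Big)^\ell\le(C/L)^\ell .$$

Outside these events, $\|Bz\|\ge(cL^{-3}-2r)\|z\|\ge2L^{-4}\|z\|$. We conclude that $\mathbb E_BY\ge1/2$.

*Step 3: the second moment.* Let primes denote an independent candidate, and put $q=\hat u\cdot\hat u'$. A Gaussian integral gives

$$\Gamma:=\mathbb E_B[\psi(u)\psi(u')]=\Big(1-\frac{q^2}{(1+r^2)^2}\Big)^{-M/2}\le\max(1-q^2,r^2)^{-M/2}.$$

Condition on $u$ and $S'$. Put $a=\|\bar u'\|/\|u'\|\le a_0$ and $\beta_1=\hat u\cdot\bar u'/\|\bar u'\|$. Let $\beta_2$ be the length of the projection of $\hat u$ onto $U_{S'}$. Then

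$$q=a\beta_1+\sqrt{1-a^2}\,\beta_2\xi,\qquad\beta_1^2+\beta_2^2\le1,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Its density is at most $\sqrt N(1-\xi^2)^{(k-4)/2}$, so

$$\mathbb E(1-\xi^2)^{-(k-4)/2}\le2\sqrt N.\tag{14}$$

The Cauchy–Schwarz inequality gives $1-q^2\ge(1-a^2)(1-\xi^2)$. Therefore, for every $u$ and $S'$,

$$\mathbb E[\Gamma\mid u,S']\le2\sqrt N\,r^{-(M-k+4)}(1-a^2)^{-N/2}\le e^{N(s+a_0^2+o(1))}.\tag{15}$$

We use (15) on the event $\beta_2^2>1-\eta$. On this event $\|u_{S'^c}\|^2<\eta\|u\|^2$, and hence $\|w_{S\setminus S'}\|^2\le4\eta\|w\|^2$. There are two cases.

- The event $|S\setminus S'|\le\zeta N$ has probability at most $e^{2NH(\zeta)}/\binom Nk$.
- Otherwise, $U_S\cap\mathbb R^{S\setminus S'}$ contains a subspace of dimension $j=\lfloor\zeta N\rfloor$. A uniform unit vector in dimension at most $N$ has squared projection at most $4\eta$ on a fixed $j$-dimensional subspace with probability at most $(4e\eta N/j)^{j/2}$ [23, Lemma 2.2]. This is below $e^{-N}$ for small $\eta$.

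By the choice of $\zeta$ and $D$, the contribution of $\{\beta_2^2>1-\eta\}$ to $\mathbb E\Gamma$ is thus exponentially small.

On the event $\beta_2^2\le1-\eta$, we have $q^2\le2(a\beta_1)^2/\eta+(1-\eta^2)\xi^2$. Consequently,

$$1-q^2\ge\Big(1-\frac{2(a\beta_1)^2}{\eta^3}\Big)\big(1-(1-\eta^2)\xi^2\big)\ge e^{-4(a\beta_1)^2/\eta^3}(1-\xi^2)^{1-\eta^2}.$$

For small $\sigma$, we have $(1-\eta^2)M\le k-4$. Also $|a\beta_1|\le|u\cdot\bar u'|/(DN)$. On this event, (14) therefore gives

$$\mathbb E[\Gamma\mid u,S']\le2\sqrt N\exp\frac{4(w\cdot\bar u')^2+4(\bar u\cdot\bar u')^2}{\eta^3D^2N}.\tag{16}$$

We average the right-hand side over all $(S,w,S')$. Recall that a centered sub-Gaussian variable $X$ with variance proxy $v$ satisfies $\mathbb Ee^{X^2/(4v)}\le2$.

Given $S$ and $S'$, the variable $w\cdot\bar u'$ has variance proxy $DN\|\bar u'\|^2/(k-1)\le C_\alpha DN$. For the other term, write

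$$\bar u\cdot\bar u'=\kappa^{-1}\sum_i\bar u_ix_i\big(\mathbf 1\{i\in S'\}-\kappa\big).$$

We may replace the indicators by independent Bernoulli variables of mean $\kappa$. This costs a factor $N+1$, because their sum equals $k$ with probability at least $1/(N+1)$. Hoeffding's lemma and (11) then give the variance proxy $N/\kappa^4$.

For large $D$, the mean of (16) is thus at most $8\sqrt N(N+1)$. Hence $\mathbb E_BY^2\le\mathbb E\Gamma\le N^2$ for large $N$.

*Step 4: counting and concentration.* By the Paley–Zygmund inequality, $Y\ge1/4$ with probability at least $1/(16N^2)$. Let $n_{\rm g}$ be the number of sets that occur in a good pair, and put $Y_S=\mathbb E_w\psi(u)$. By the Cauchy–Schwarz inequality,

$$Y^2\le n_{\rm g}\binom Nk^{-1}\mathbb E_SY_S^2 .$$

Apply (15) with $S'=S$, followed by Markov's inequality. Except with exponentially small probability, $\mathbb E_SY_S^2\le e^{N(s+\varepsilon/2)}$. Thus $n_{\rm g}\ge e^{N(H-s-\varepsilon)}$ with probability at least $1/(32N^2)$.

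The entries of $B$ have variance $1/M$, whereas $r$ does not depend on $N$. By Gaussian concentration, $B$ is w.h.p. within Frobenius distance $r$ of a matrix having this many good sets. The good pairs of that matrix satisfy property 3, $\|B\hat u\|\le3r$, and $\|Bz\|\ge L^{-4}\|z\|$ for the relevant $z$.

Properties 1 and 4 now follow from (9) and $\|y-Ax\|/\sqrt N\to0$. Property 2 follows from $DN\le\|u\|^2\le2DN$ and $\|x-x^0\|\le C\sigma\sqrt N$. ∎

### C. Lower bound

We now surround each of these vectors by a free energy barrier, which forces an exact solution to exist nearby.

**Theorem 3.** *Let $0<s<H$ and $\Delta,\varepsilon>0$. There are at least $e^{N(H-s-\varepsilon)}$ solutions of (3)–(4) with distinct active sets, with $\chi\le\chi_s$, and with error between $\Delta$ and $C$. In particular,*

$$\Big|\frac1N\ln\mathcal Z(s,\Delta)-(H-s)\Big|\le\varepsilon .$$

*Each of these solutions is a local minimum of $\Phi(m,\chi)$. It has a compact neighborhood on which the error is at least $\Delta$, and on whose boundary $\Phi$ is higher by at least $cN/L^5$.*

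*Proof.* We may assume $s'=s+\varepsilon/3<H$. Let $E^*$ and $\theta^*$ be the values of $E$ and $\theta$ at $\chi_{s'}$, and put $k=\lfloor N\theta^*\rfloor$. By (6), Theorem 2 applies with $s'$ and $\varepsilon/3$. For each resulting pair $(S,m^*)$, define

$$\mathcal I=[(1-L^{-2})E^*,(1+L^{-2})E^*],\qquad\mathcal B=\{\|m-m^*\|^2\le\sigma N\}\times\mathcal I .$$

Throughout $\mathcal B$, the error lies in $[\Delta,C]$ and $\chi(E)=(1+o(1))\chi_{s'}\le\chi_s$.

Put $V^*(E)=\theta^*b(E)+V(E)$. Its derivative is $(\theta^*-\theta)/(2(1+E))$. By (6), its minimum on $\mathcal I$ is at $E^*$, and it is higher by at least $c/L^5$ at both endpoints. Set $F_0=\|m^*\|^2/2+NV^*(E^*)$. Property 1 and (8) give

$$F(m^*,E^*)\le F_0+CN/L^6.\tag{17}$$

For $(m,E)\in\mathcal B$, let $J=\{i\notin S:|m_i|\ge\omega\}$. By property 3,

$$\#\{i\in S:|m_i|<\omega\}\le N/L^7+4\sigma L^{16}N\le2N/L^7.\tag{18}$$

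Also $\|m\|^2\ge\|m^*\|^2-C\sqrt\sigma N$ and $e^{-b}\le C\sigma\sqrt L$. Hence (8) gives

$$F(m,E)\ge F_0+R(m)+b|J|+N\big(V^*(E)-V^*(E^*)\big)-CN/L^6.\tag{19}$$

The three middle terms are nonnegative. At every boundary point of $\mathcal B$, one of them is large.

- If $E$ is an endpoint of $\mathcal I$, the third is at least $cN/L^5$.
- If $|J|>\ell$, then $b|J|\ge cN$.
- Otherwise $\|m-m^*\|=\sqrt{\sigma N}$ and $|J|\le\ell$. The part of $m-m^*$ outside $S\cup J$ has norm at most $\omega\sqrt N$. Properties 1 and 4 give $\|y-Am\|\ge cL^{-4}\sqrt{\sigma N}$, and so $R(m)\ge N$.

Thus $F\ge F_0+cN/L^5$ on $\partial\mathcal B$. By (17), the minimum of $F$ on $\mathcal B$ is attained in the interior, and is therefore a solution. The claims about $\Phi$ follow from (7).

It remains to count the active sets. Let $\hat S$ be the active set of this solution. An inactive index has $m_i^2<2b/(1+E)<\omega^2$, so $|S\setminus\hat S|\le2N/L^7$ by (18). By (12), $|\hat S|\le M$. Hence $S$ and $\hat S$ differ in at most $CN/L$ places, and at most $e^{o(1)N}$ sets $S$ lead to the same $\hat S$. This proves the lower bound on the count. The upper bound is Theorem 1. ∎

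The spectrum enters these results only through the constant $K$, and the density $\rho$ affects neither the threshold nor the growth rate. The reason is that a wrong solution explains the data with almost $M$ active entries. Each of the $(s+o(1))N/L$ unused dimensions costs a factor of about $\sigma$ in probability. The total cost $e^{-sN}$ competes with the $e^{HN}$ available supports.

## V. Consequences for signal recovery

### A. Trapping of the damped iteration

The iteration of [1] evaluates (3) at the current $(m,\chi)$ and denotes the right-hand sides of (4) by $(m^+,\chi^+)$. With a damping factor $\gamma$, it then moves to

$$(m_\gamma,\chi_\gamma)=(1-\gamma)(m,\chi)+\gamma(m^+,\chi^+).\tag{20}$$

**Theorem 4.** *Each solution constructed in Theorem 3 has an open neighborhood on which the error is at least $\Delta$ and which (20) maps into itself for every $\gamma\in[0,L^{-3}]$.*

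*Proof.* Keep $\mathcal I$ and $\mathcal B$ from the preceding proof, and restrict the supremum in $\Phi$ to $\mathcal I$:

$$\Psi(m,\chi)=R(m)+NW(\chi)+\max_{E'\in\mathcal I}\varphi_{E'}(m,\chi).$$

If $E=E(\chi)\in\mathcal I$, then $\Psi\ge F(m,E)$, with equality at a solution. We show that a step from such a state cannot increase $\Psi$.

Put $z=m^+-m$. Since $\pi_i(1-\pi_i)\le\min(1,e^{b-t_i})$, we have $v_i\le\bar v:=(1+2b)/(1+E)$ for every $h_i$. The Legendre transform $p(m_i,E)+Em_i^2/2$ is therefore $\bar v^{-1}$-strongly convex in $m_i$, and its derivative at $m_i^+$ is $h_i$. Using $h=Em-\nabla R(m)$, we obtain

$$\varphi_E(m^+,\chi^+)\le\varphi_E(m,\chi)-\nabla R\cdot z-\frac{NE}2(\chi^+-\chi)-\frac{E+\bar v^{-1}}2\|z\|^2.\tag{21}$$

The function $E'\mapsto\varphi_{E'}(m^+,\chi^+)$ is concave with zero derivative at $E$, so it is largest there. In addition, $\varphi_{E'}+E'\|m\|^2/2$ is convex in $(m,\chi)$. For $E'\in\mathcal I$, these two facts give

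$$\varphi_{E'}(m_\gamma,\chi_\gamma)\le(1-\gamma)\varphi_{E'}(m,\chi)+\gamma\varphi_E(m^+,\chi^+)+\frac{\gamma E'}2\|z\|^2.\tag{22}$$

Expand the quadratic $R$, bound the concave $W$ by its tangent at $\chi$, and apply (21)–(22). The linear terms cancel, leaving

$$\Psi(m_\gamma,\chi_\gamma)-\Psi(m,\chi)\le\frac{\gamma\|z\|^2}2\Big(\frac{2E^*}{L^2}+\frac{\gamma\lambda_+}{\sigma^2}-\frac1{\bar v}\Big).$$

The first two terms in parentheses sum to at most $CE^*/L^2$, whereas $1/\bar v\ge E^*/(3L)$. The right-hand side is thus nonpositive.

Now take the set of states with $(m,E(\chi))$ in the interior of $\mathcal B$ and $\Psi<\min_{\partial\mathcal B}F$. It is open and contains the solution. The last estimate holds along the whole segment traversed by a step, so that segment cannot meet $\partial\mathcal B$. The set is therefore invariant. ∎

### B. Existence of an accurate solution

The range $\chi<\chi_c$ does contain a solution when there are more observations than nonzero entries.

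**Theorem 5.** *If $\rho<\alpha$, there is a solution with $\chi\le C\sigma^2$ and error at most $C\sigma^2L$.*

*Proof.* For any fixed $\alpha'<\alpha$, (10) and a union bound over at most $2^N$ sets give, w.h.p.,

$$\mu(S)\ge c\quad\text{for all }|S|\le\alpha'N.\tag{23}$$

Let $E_1=E(T\sigma^2)$ and $E_2=E(\sigma^2)$, where $T>1$ is a constant. By (8),

$$F(x^0,E_2)\le N\big(\rho b(E_2)+V(E_2)+2\big).$$

We claim that every $m$ satisfies

$$F(m,E_1)\ge N\big(\rho b(E_1)+V(E_1)-3\big).$$

Let $S=\{i:|m_i|\ge\omega\}$. If $|S|\ge(\rho-1/L)N$, the claim follows from (8). Otherwise $S$ misses at least $N/(2L)$ entries of $x^0$ of modulus at least $1/(2L)$. Then (23) gives $\|y-Am\|\ge cL^{-3/2}\sqrt N$. Thus $R(m)\ge2LN$, and the claim again follows from (8).

From (5) and $\tau\le\sigma^2/(\lambda_-\chi)$, we obtain

$$V(E_1)-V(E_2)\ge\frac\alpha2\ln T-\frac{1+\lambda_-^{-1}}2,\qquad b(E_2)-b(E_1)\le\frac12\ln T .$$

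Since $\alpha>\rho$, a large $T$ makes $\min_mF(m,E_1)>F(x^0,E_2)$.

By (8), $F$ attains its minimum on $\mathbb R^N\times[E_1,E(0)]$. The minimum is not at $E_1$. It is not at $E(0)$ either, because there $\partial_EF=\sum_iv_i/2>0$. It is therefore a solution with $\chi\le T\sigma^2$.

By (5) and (12), its active set has size at most $(\alpha-c)N$. The error bound follows from (13) and (23). ∎

### C. Row-orthogonal and Gaussian ensembles

With the normalization of [1], the row-orthogonal ensemble has $\nu=\delta_{1/\alpha}$. The i.i.d. Gaussian ensemble has $\int\nu(d\lambda)/\lambda=\alpha/(1-\alpha)$. Therefore

$$\chi_c^{\rm orth}=\frac{\alpha^2(1-\alpha)}{H(\alpha)}\,\sigma^2\ln\frac1\sigma,\qquad\chi_c^{\rm iid}=\frac{\alpha^2}{H(\alpha)}\,\sigma^2\ln\frac1\sigma .$$

In the Gaussian case, the objects counted are fixed points of Bayes optimal AMP. Row orthogonality does not remove the wrong solutions, and they appear at a variance smaller by the factor $1-\alpha$.

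## VI. Summary

We determined the low-noise growth rate of wrong EC solutions, counted by active sets, for Bernoulli–Gaussian signals and well-conditioned rotationally invariant matrices with $\alpha<1$. They appear at the variance $\chi_c$ of (2), and their rate above it is $H(\alpha)(1-\chi_c/\chi)$. In this regime, no solver that retains all EC solutions as fixed points can succeed from every starting point. A variance below a fixed fraction of $\chi_c$ certifies recovery, and the constant in this test cannot be increased.

These results do not contradict the replica consistency argued in [1], which concerns the dominant solution. Nor do they show that the iteration is trapped from its usual starting point. Our $\sigma_0$ is not explicit, so we make no claim at the value $\sigma^2=0.01$ used in the experiments of [1]. Finding the noise level at which wrong solutions first appear, and extending the count to randomly sampled cosine transforms, remain open.
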